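# A Linear-Time Algorithm for the Uniform-Cost Inverse Convex Ordered 1-Median Problem on Unweighted Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse ordered 1-median problem asks for a cheapest change of edge lengths, within given bounds, after which a given vertex is an ordered 1-median. For unweighted paths with $n$ vertices, uniform costs and nonnegative nondecreasing multipliers, Nguyen gave an $O(n^3)$ algorithm in 2017. We solve this problem deterministically with $O(n)$ arithmetic operations and comparisons, which is optimal. The optimal cost turns out to be a weighted quantile of a matrix with interlacing columns, and we develop a linear-time selection algorithm for such matrices. With general costs, the problem on unweighted paths is shown to be *NP*-hard. For the central vertex of an unweighted star, with general costs and arbitrary nonnegative multipliers, we reduce the known $O(n^2)$ bound to $O(n\log n)$ and prove a matching lower bound for algebraic computation trees.

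*Mathematics Subject Classification.* 90B80; 90C27; 68Q25.

*Keywords.* Inverse optimization, Ordered median function, Path, Star, Weighted selection.

## 1. Introduction

In an inverse location problem the site of a facility is fixed, and the data must be adjusted as cheaply as possible to make this site optimal. The ordered median function of Nickel and Puerto [19] allows the median, center and $k$-centrum versions of this question to be treated together. We first recall the results closest to ours.

For the median objective, Burkard et al. [4] solved the inverse problem on trees with variable vertex weights in $O(n\log n)$ time, and Galavii [8] reached linear time. For the center objective, Cai et al. [5] proved *NP*-hardness on general networks, while Alizadeh and Burkard [1] gave polynomial algorithms for unweighted trees.

For convex ordered medians with variable edge lengths, Gassner [10] proved *NP*-hardness on unweighted trees. She also solved the inverse $k$-centrum problem on unweighted trees in $O(n^3k^2)$ time. Nguyen and Chassein [16] obtained $O(n^2\log n)$ algorithms on trees when the cost is measured by the Chebyshev norm or the Hamming distance. Nguyen [15] then studied paths and stars under linear costs. He solved the uniform-cost convex problem on unweighted paths in $O(n^3)$ time, assuming that all lengths stay positive. He also obtained linear time for the $k$-centrum on unweighted paths, and $O(n^2)$ time on unweighted stars.

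Later, Nguyen et al. [17] proved *NP*-hardness on the line with variable weights or coordinates, and gave a cubic algorithm on trees with relaxed modification bounds. Inverse anti-$k$-centrum and $k$-max problems were studied in [20] and [18]. To our knowledge, the cubic bound for paths and the quadratic bound for stars in [15] have not been improved.

Our main result, Theorem 3.8, solves the uniform-cost inverse convex ordered 1-median problem on unweighted paths in $O(n)$ time. It allows arbitrary modification bounds, including those that let an edge shrink to length zero. The proof has two parts. First, for each budget, one modification simultaneously achieves every exchange of a left and a right vertex that the budget could achieve separately. The optimal cost is therefore a weighted quantile of $O(n^2)$ explicit numbers. Second, this quantile can be found in linear time for arbitrary real multipliers of the convex problem. The selection technique of Johnson and Mizoguchi [11] would need $O(n\log n)$ time here, and the linear-time matrix selection of Frederickson and Johnson [7] concerns unweighted ranks.

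Section 2 fixes the notation and the optimality criterion. Section 3 proves the main result and shows that general costs make the problem *NP*-hard. Section 4 gives matching upper and lower bounds of order $n\log n$ for the central vertex of an unweighted star.

## 2. Problem Definition and Optimality Criterion

Let $T=(V,E)$ be a tree with $n$ vertices of unit weight and edge lengths $\ell_e\ge0$. For a point $\rho$ of $T$, let $d_{(1)}(\rho)\le\dots\le d_{(n)}(\rho)$ be its sorted distances to the vertices. Given $\lambda\in\mathbb R^n_+$, an *ordered 1-median* is a point minimizing

$$f(\rho)=\sum_{k=1}^n\lambda_k\,d_{(k)}(\rho).$$

The problem is *convex* if $\lambda_1\le\dots\le\lambda_n$. We write $\Lambda$ for the sum of the multipliers.

A *modification* replaces each $\ell_e$ by $\tilde\ell_e=\ell_e+p_e-q_e\ge0$, where $0\le p_e\le\bar p_e$ and $0\le q_e\le\bar q_e$. Its cost is $\sum_e(c_e^+p_e+c_e^-q_e)$, with positive coefficients. The costs are *uniform* if all coefficients equal 1. The inverse problem is to find a cheapest modification that makes a given vertex $v^*$ an ordered 1-median, or to report that none exists. It is never useful to lengthen and shorten the same edge, so we may assume $\bar q_e\le\ell_e$. A tilde marks quantities after a modification. In running times, each arithmetic operation or comparison of reals counts as one step.

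Now let $T$ be a path and let the problem be convex. Place the path on the real line with $v^*$ at 0. Let

$$a_1\le\dots\le a_{n_L},\qquad 0=b_0\le b_1\le\dots\le b_{n_R}$$

be the distances from $v^*$ to the vertices on its left and on its right, where $b_0$ represents $v^*$ itself. Thus $n=n_L+n_R+1$.

The function $f$ extends to $\mathbb R$. By the rearrangement inequality it is a maximum of nonnegative combinations of distance functions, so it is convex. Projecting a point of $\mathbb R$ onto the path increases no distance to a vertex. Hence $v^*$ is an ordered 1-median if and only if 0 minimizes $f$ on $\mathbb R$.

A *pair* is an element $(i,j)$ with $1\le i\le n_L$ and $0\le j\le n_R$. We give the pairs the nonnegative weights

$$\mu_{i0}=\lambda_{i+1},\qquad \mu_{ij}=\lambda_{i+j+1}-\lambda_{i+j}\quad(j\ge1).$$

With $r_i=|\{j: b_j<a_i\}|$, define

$$\Lambda_L=\sum_{i:\,a_i>0}\lambda_{i+r_i}=\sum_{(i,j):\,a_i>b_j}\mu_{ij}.\tag{1}$$

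The second equality follows by telescoping. Define $\Lambda_R$ in the same way with the two sides exchanged. Both numbers are computed in $O(n)$ time by merging the sorted lists. The next lemma is the criterion of [10, 12, 15], in a form that also covers edges of length zero.

**Lemma 2.1.** *(Optimality criterion) For all sufficiently small $\varepsilon>0$,*

$$f(-\varepsilon)-f(0)=\varepsilon(\Lambda-2\Lambda_L),\qquad f(\varepsilon)-f(0)=\varepsilon(\Lambda-2\Lambda_R).$$

*Consequently $\Lambda_L+\Lambda_R\le\Lambda$, and $v^*$ is an ordered 1-median if and only if $\Lambda_L\le\Lambda/2$ and $\Lambda_R\le\Lambda/2$.*

*Proof.* When we move from 0 to $-\varepsilon$, the distances of the left vertices with $a_i>0$ fall by $\varepsilon$. All other distances grow by $\varepsilon$. Sort the vertices by distance from $-\varepsilon$, breaking ties among left vertices by index. For small $\varepsilon$ this order is also sorted at 0, and a left vertex with $a_i>0$ has rank $i+r_i$ in it. This gives the first formula, and the second is symmetric. The remaining claims follow from convexity. □

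## 3. The Inverse Convex Ordered 1-Median Problem on Unweighted Paths

### 3.1. Structure of the Uniform-cost Case

Suppose that the costs are uniform and that $v^*$ is not yet optimal. By symmetry we may assume $\Lambda_L>\Lambda/2$.

Let $Q_i$ be the sum of $\bar q_e$ over the first $i$ edges to the left of $v^*$. Let $P_j$ be the sum of $\bar p_e$ over the first $j$ edges to the right, with $P_0=0$. Put

$$\alpha_i=a_i-Q_i,\qquad\beta_j=b_j+P_j.$$

These four sequences are nondecreasing; for $\alpha$ this uses $\bar q_e\le\ell_e$. For each pair define

$$D_{ij}=\begin{cases}\max\{0,a_i-b_j\}&\text{if }\alpha_i\le\beta_j,\\+\infty&\text{otherwise.}\end{cases}$$

Then $D_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$. Every modification satisfies $\tilde a_i\ge\alpha_i$ and $\tilde b_j\le\beta_j$, and it changes $a_i-b_j$ by at most its cost. Therefore

$$\text{a modification with }\tilde a_i\le\tilde b_j\text{ costs at least }D_{ij}.\tag{2}$$

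As in [15], we shorten the left side, lengthen the right side, and use the edges nearest to $v^*$ first. The following lemma shows that the pairs never compete for the budget.

**Lemma 3.1.** *For every real $C\ge0$, one can find in $O(n)$ time a modification of cost at most $C$ such that $\tilde a_i\le\tilde b_j$ for all pairs with $D_{ij}\le C$.*

*Proof.* Let $S$ be the set of these pairs, and put

$$s=\max\bigl(\{0\}\cup\{a_i-\beta_j:(i,j)\in S\}\bigr),\qquad t=C-s.$$

On $S$ we have $a_i-\beta_j\le a_i-b_j\le C$, so $t\ge0$. Shorten the left edges in order of distance from $v^*$, each up to its bound, until the amount $s$ is spent or no edge remains. Lengthen the right edges in the same way with the amount $t$. This costs at most $C$ and gives

$$\tilde a_i=\max\{a_i-s,\alpha_i\},\qquad\tilde b_j=\min\{b_j+t,\beta_j\}.$$

Fix $(i,j)\in S$. The inequalities $a_i-s\le b_j+t$ and $\alpha_i\le\beta_j$ follow from $D_{ij}\le C$, and $a_i-s\le\beta_j$ follows from the choice of $s$. It remains to prove $\alpha_i\le b_j+t$, that is,

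$$(\alpha_i-b_j)+s\le C.\tag{3}$$

This is clear if $s=0$. Otherwise $s=a_{i'}-\beta_{j'}$ for some $(i',j')\in S$, and one of the following cases applies.

- If $j\le j'$, then $\alpha_i-b_j\le P_j\le P_{j'}$. The left side of (3) is at most $a_{i'}-b_{j'}\le C$.
- If $i'\le i$, then $s\le Q_{i'}\le Q_i$. The left side of (3) is at most $a_i-b_j\le C$.
- If $j>j'$ and $i<i'$, then $\alpha_i\le\alpha_{i'}\le\beta_{j'}$ and $b_j\ge b_{j'}$. The left side of (3) is at most $a_{i'}-b_{j'}\le C$.

To compute $s$, we need for each $i$ only the least $j$ with $(i,j)\in S$, if there is one. This index is nondecreasing in $i$, so one scan of the two lists suffices. □

Define the nonincreasing, right-continuous step function

$$\Gamma(C)=\sum_{(i,j):\,D_{ij}>C}\mu_{ij}\qquad(C\ge0).$$

**Proposition 3.2.** *The instance is feasible if and only if $\Gamma(C)\le\Lambda/2$ for some real $C\ge0$. In that case the least such number $C^*$ is the optimal cost, and Lemma 3.1 with $C=C^*$ gives an optimal modification.*

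*Proof.* By (1) and (2), every modification of cost $C$ satisfies $\tilde\Lambda_L\ge\Gamma(C)$. By Lemma 2.1, a solution can therefore exist only if $C^*$ exists, and it costs at least $C^*$.

Suppose that $C^*$ exists. It is positive because $\Gamma(0)=\Lambda_L>\Lambda/2$. Take the modification of Lemma 3.1 for $C^*$, multiply all its changes by $\theta\in[0,1]$, and call the resulting objective function $f_\theta$.

For $\theta=1$ we have $\tilde\Lambda_L\le\Gamma(C^*)\le\Lambda/2$. Hence $f_1(x)\ge f_1(0)$ for all $x\le0$. For $\theta<1$ the cost is below $C^*$, so $\tilde\Lambda_L>\Lambda/2$ and $f_\theta(-\varepsilon)<f_\theta(0)$ for small $\varepsilon>0$. Convexity then gives $f_\theta(x)\ge f_\theta(0)$ for all $x\ge0$. Letting $\theta\to1$, we obtain $f_1(x)\ge f_1(0)$ for all $x\ge0$ as well. □

The last step corresponds to [15, Proposition 3.4]: it is enough to repair the violated side at minimum cost.

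### 3.2. Weighted Selection in Interlacing Matrices

Let $N\ge2$ be a power of two. We call an $N\times N$ matrix $A$ over $\mathbb R\cup\{+\infty\}$ *interlacing* if

$$A(r,c)\le A(r,c+1)\le A(r+1,c),\tag{4}$$

where each inequality is required whenever both of its sides are defined. The rows and columns of such a matrix are nondecreasing.

The selection problem has the following input:

1. an interlacing matrix, each entry of which can be computed in $O(1)$ time;
2. weights $w_1,\dots,w_N\ge0$, where every entry of column $c$ has weight $w_c$;
3. a list of at most $N$ extra values in $\mathbb R\cup\{+\infty\}$, each with a nonnegative weight;
4. a target $W>0$ not exceeding the total weight.

We call the matrix entries and the extra values *items*. Order them by value. Among equal values, put the matrix entries first, in lexicographic order of $(r,c)$, and then the extra values in list order. The inequalities (4) are strict for this total order $\prec$. Let $F(z)$ be the total weight of the items $\preceq z$. We seek the first item $z^*$ with $F(z^*)\ge W$.

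We use the subdivision into squares of Frederickson and Johnson [7]. The whole matrix is a *block*. A block of side $h>1$ has its four quadrants as *children*, which are again blocks. Each extra value is a block by itself. The first and last items of a block $B$, written $\min B$ and $\max B$, are its *corners*.

The columns of a matrix block form one of $2N-1$ dyadic intervals $J$, called its *type*. Its total weight $\omega(B)$ depends only on the type and equals

$$\omega_J=|J|\sum_{c\in J}w_c.$$

After computing prefix sums, we get the weight and corners of any block in $O(1)$ time. A child weighs at most half as much as its parent.

An item $z$ *cuts* $B$ if $\min B\preceq z\prec\max B$. Blocks with one item are never cut. An item that cuts a child also cuts its parent.

**Lemma 3.3.** *An item cuts at most two blocks of each type.*

*Proof.* Let $B$ have rows $r+1,\dots,r+h$ and columns $c+1,\dots,c+h$. Let $B'$ be a block of the same type whose first row is at least $r+2h+1$. Applying the second inequality of (4) $h-1$ times gives

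$$\max B=A(r+h,c+h)\preceq A(r+2h-1,c+1)\prec\min B'.$$

Thus two blocks of one type that are cut by the same item are vertically adjacent. □

For $\tau>0$, put

$$\Phi(\tau)=2\sum_{J:\,\omega_J\le\tau}\omega_J.$$

By Lemma 3.3, the blocks of weight at most $\tau$ cut by any one item have total weight at most $\Phi(\tau)$. Call a block $B$ *critical* if $\omega(B)>0$ and $B$ is cut by some item $z$ with

$$|F(z)-W|\le\Phi(\omega(B)).$$

The function $\Phi$ and the critical blocks are used only in the analysis.

**Lemma 3.4.** *There are at most $40N$ critical blocks.*

*Proof.* Let $\tau$ range over all integer powers of two, including negative powers. Let $\mathcal K_\tau$ be the set of critical blocks with weight in $(\tau/2,\tau]$. Let $n_\tau$ be the number of types with $\omega_J$ in this interval.

Suppose that $\mathcal K_\tau\ne\emptyset$. Let $z'$ and $z''$ be the first and last items $z$ with $|F(z)-W|\le\Phi(\tau)$. Since $\Phi$ is nondecreasing, each $B\in\mathcal K_\tau$ is cut by an item $z$ with $z'\preceq z\preceq z''$.

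At most $4n_\tau$ blocks of $\mathcal K_\tau$ are cut by $z'$ or $z''$. Every other one satisfies $z'\prec\min B$ and $\max B\preceq z''$. These remaining blocks are pairwise disjoint, because a proper descendant of any of them weighs at most $\tau/2$. Their total weight is thus at most $F(z'')-F(z')\le2\Phi(\tau)$. It follows that

$$|\mathcal K_\tau|\le4n_\tau+\frac{4\Phi(\tau)}{\tau}.$$

Finally, $\sum_\tau n_\tau\le2N$, and summing geometric series gives

$$\sum_\tau\frac{\Phi(\tau)}{\tau}=2\sum_{J:\,\omega_J>0}\ \sum_{\tau\ge\omega_J}\frac{\omega_J}{\tau}\le8N.$$

Hence $\sum_\tau|\mathcal K_\tau|\le8N+32N$. □

Our algorithm maintains bounds $z^-\prec z^*\preceq z^+$, a family $\mathcal L$ of disjoint blocks, and a number $G$. They satisfy the following invariant.

> (I) Every item outside the blocks of $\mathcal L$ is either $\preceq z^-$ or $\succeq z^+$. The items of the first kind have total weight $G$.

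An item is *open* if it lies strictly between $z^-$ and $z^+$. To *split* a block of $\mathcal L$ is to replace it by its children. Splitting preserves (I), and so does tightening the bounds.

To compare an open item with $z^*$, we use the heap selection theorem of Frederickson [6], in the form of Kaplan et al. [13, Theorem 3.4]. It states that the first $k$ elements of a heap-ordered tree of bounded degree can be found, as an unsorted set, in deterministic $O(k)$ time. The tree is accessed only through its root, by listing children, and by comparisons.

**Lemma 3.5.** *Let $z$ be open. There is a procedure that decides whether $F(z)\ge W$ and has the following properties for some integer $\kappa\ge0$. It takes $O(|\mathcal L|+\kappa)$ time, it performs at most $2\kappa$ splits, and at least $\kappa$ of the split blocks are critical.*

*Proof.* Let $H$ be $G$ plus the weight of the blocks $B\in\mathcal L$ with $\max B\preceq z$. Let $U$ be the weight of the blocks of $\mathcal L$ cut by $z$. By (I),

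$$H\le F(z)\le H+U.$$

Call the family *conclusive* if $H\ge W$ or $H+U<W$. A split cannot decrease $H$ or increase $H+U$, so a conclusive family stays conclusive.

Consider all blocks that are cut by $z$ and contained in a member of $\mathcal L$. For the analysis, list them as $B_1,B_2,\dots$ by nonincreasing weight. Ties are broken in favor of the larger side, and then by position. Parents precede their children, so we can split $B_1,\dots,B_k$ in turn. Denote the resulting family by $\mathcal L_k$. If $k$ exceeds the length of the list, all listed blocks are split.

Splitting all listed blocks gives $U=0$, which is conclusive. Let $\kappa$ be the least $k$ for which $\mathcal L_k$ is conclusive. For $k<\kappa$, the family $\mathcal L_k$ satisfies $H<W\le H+U$. Hence $U>0$ and $|F(z)-W|\le U$. Its members cut by $z$ are among $B_{k+1},B_{k+2},\dots$, so each weighs at most $\omega(B_{k+1})$. Therefore

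$$\omega(B_{k+1})>0\quad\text{and}\quad|F(z)-W|\le U\le\Phi(\omega(B_{k+1})).$$

Thus $B_1,\dots,B_\kappa$ are critical.

The procedure does not construct the sorted list. It first computes $H$ and $U$, and stops if $\mathcal L$ is conclusive. Otherwise it builds a binary heap on the members of $\mathcal L$ cut by $z$, using the order above. This takes $O(|\mathcal L|)$ time. Below each block we attach, implicitly and recursively, its children that are cut by $z$. The result is a heap-ordered tree on $B_1,B_2,\dots$ in which each node has at most six children, computable in $O(1)$ time.

For $k=1,2,4,\dots$, heap selection finds $\{B_1,\dots,B_k\}$ in $O(k)$ time. The change of $H$ and $U$ caused by a split depends only on the split block and its children. We can therefore check in $O(k)$ time whether $\mathcal L_k$ is conclusive. The first success occurs with $\kappa\le k\le2\kappa$, and all trials together take $O(\kappa)$ time.

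Only then do we replace $\mathcal L$ by $\mathcal L_k$. To do so, we find the last selected block and split, from the top down, every cut block that does not come after it. This takes $O(|\mathcal L|+k)$ time. □

**Algorithm 1** Weighted selection in an interlacing matrix.

> **Input:** An instance of the selection problem.
>
> 1. Let $z^-$ be a dummy preceding all items, and let $z^+$ be the last item. Let $\mathcal L$ consist of the whole matrix and the extra values. Set $G:=0$.
> 2. While some $B\in\mathcal L$ has no open corner:
>    - if $\max B\preceq z^-$, delete $B$ and add $\omega(B)$ to $G$;
>    - else if $\min B\succeq z^+$, delete $B$;
>    - else split $B$.
> 3. If $\mathcal L=\emptyset$, stop.
> 4. Find a median $z$ of the set $X$ of open corners of the blocks in $\mathcal L$.
> 5. Apply Lemma 3.5 to $z$ and keep its splits. Set $z^+:=z$ if $F(z)\ge W$, and $z^-:=z$ otherwise. Go to Step 2.
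>
> **Output:** The item $z^+$.

**Theorem 3.6.** *Algorithm 1 solves the weighted selection problem for an interlacing matrix in $O(N)$ time.*

*Proof.* All steps preserve (I) and $z^-\prec z^*\preceq z^+$. When $\mathcal L$ is empty, no item is open, so $z^*=z^+$.

We first count the splits. A block that leaves $\mathcal L$ never returns. By Lemmas 3.4 and 3.5, the numbers $\kappa$ sum to at most $40N$ over all executions of Step 5. That step therefore makes at most $80N$ splits.

A block split in Step 2 satisfies $\min B\preceq z^-$ and $z^+\preceq\max B$. It is thus cut by the immediate predecessor of $z^*$. By Lemma 3.3 there are at most $4N$ such blocks. Consequently, only $O(N)$ blocks ever belong to $\mathcal L$.

In Step 4, the blocks of $\mathcal L$ are disjoint and each has an open corner, so $|\mathcal L|\le|X|$. Step 5 makes at least half of the items of $X$ cease to be open, and they never become open again. All these items are corners of the $O(N)$ blocks just counted. The sum of $|X|$ over all iterations is therefore $O(N)$.

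Step 4 takes $O(|X|)$ time [3], and Step 5 takes $O(|X|+\kappa)$ time. Step 2 needs one scan of $\mathcal L$ and constant time per split. These bounds sum to $O(N)$. □

Before returning to the inverse problem, we note a consequence for the location problem itself. It uses the standard decomposition of a convex ordered median function into $k$-centrum functions; see [12, 19].

**Corollary 3.7.** *A convex ordered 1-median of an unweighted path with $n$ vertices can be found in $O(n)$ time.*

*Proof.* We may assume $\Lambda>0$. Let the vertices lie at $x_1\le\dots\le x_n$. The sum of the $k$ largest distances from $x$ is

$$\max_{0\le t\le k}\Bigl(\sum_{r=1}^{t}(x-x_r)+\sum_{r=t+1}^{k}(x_{n-k+r}-x)\Bigr)=\sum_{r=1}^k\max\{x-x_r,\;x_{n-k+r}-x\}.$$

The equality holds because $x_r+x_{n-k+r}$ is nondecreasing in $r$. With $\lambda_0=0$, it follows that

$$f(x)=\text{constant}+\sum_{c=1}^n(\lambda_c-\lambda_{c-1})\sum_{r=1}^{n-c+1}\Bigl|x-\frac{x_r+x_{r+c-1}}2\Bigr|.$$

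A weighted median of these midpoints is therefore optimal, and their total weight is $\Lambda$. Set $x_i=+\infty$ for $i>n$. The matrix $A(r,c)=(x_r+x_{r+c-1})/2$ is interlacing. Apply Theorem 3.6 with $W=\Lambda/2$, with $w_c=\lambda_c-\lambda_{c-1}$ for $c\le n$, and with $w_c=0$ otherwise. □

### 3.3. The Uniform-cost Case in Linear Time

For $j\ge1$, the weight $\mu_{ij}$ depends only on $i+j$. We therefore put pairs with the same sum in the same column. For integers $i\ge1$ and $j$, define

$$D'_{ij}=\begin{cases}0&\text{if }j>n_R,\\D_{ij}&\text{if }i\le n_L\text{ and }1\le j\le n_R,\\+\infty&\text{otherwise.}\end{cases}$$

This array is again nondecreasing in $i$ and nonincreasing in $j$. Let $N$ be the least power of two with $N\ge n$, and set

$$A(r,c)=D'_{r,\,n-r-c},\qquad w_c=\begin{cases}\lambda_{n-c+1}-\lambda_{n-c}&\text{if }c<n,\\0&\text{otherwise.}\end{cases}\tag{5}$$

With $j=n-r-c$, the inequalities (4) read $D'_{rj}\le D'_{r,j-1}\le D'_{r+1,j-1}$. Hence $A$ is interlacing. As extra values we take $D_{i0}$ with weight $\mu_{i0}$, for $1\le i\le n_L$. The target is

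$$W=W_0+\sum_{i=1}^{n_L}\lambda_{i+n_R+1}-\frac\Lambda2,\qquad\text{where}\quad W_0=\sum_{c=1}^Nw_c\max\{0,n_L-c\}.\tag{6}$$

**Algorithm 2** The uniform-cost convex problem on an unweighted path.

> **Input:** The path, the vertex $v^*$, the bounds and the multipliers.
>
> 1. Compute $\Lambda_L$ and $\Lambda_R$. If both are at most $\Lambda/2$, return the zero modification. Otherwise orient the path so that $\Lambda_L>\Lambda/2$.
> 2. Compute the sequences $\alpha$ and $\beta$, the weights in (5), the extra values, and the target (6).
> 3. Run Algorithm 1, and let $C$ be the value of the item returned.
> 4. If $C=+\infty$, report infeasibility. Otherwise construct the modification of Lemma 3.1 for $C$.
>
> **Output:** An optimal modification, if one exists.

**Theorem 3.8.** *The uniform-cost inverse convex ordered 1-median problem on an unweighted path with $n$ vertices can be solved deterministically in $O(n)$ time, for arbitrary modification bounds.*

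*Proof.* A pair $(i,j)$ with $j\ge1$ appears exactly once in $A$, at position $(i,n-i-j)$, and has weight $\mu_{ij}$ there. The pairs with $j=0$ are the extra values. The only other finite items are the zeros with $n-r-c>n_R$, that is, with $r\le n_L-c$. Their total weight is $W_0$.

By telescoping, the sum of all $\mu_{ij}$ equals $\sum_i\lambda_{i+n_R+1}$. This sum is at least $\Lambda_L>\Lambda/2$. Hence $W$ is positive and does not exceed the total weight. For real $C\ge0$, the items of value at most $C$ have total weight

$$W_0+\sum_{i=1}^{n_L}\lambda_{i+n_R+1}-\Gamma(C).$$

This is at least $W$ if and only if $\Gamma(C)\le\Lambda/2$. All values are nonnegative, so Step 3 returns $C^*$ if it exists, and $+\infty$ otherwise. Correctness now follows from Proposition 3.2.

Steps 1 and 2 take linear time. After them, each entry of $A$ can be computed in $O(1)$ time, so the matrix is never stored. Step 3 takes $O(n)$ time by Theorem 3.6, and Step 4 by Lemma 3.1. □

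**Remark 3.9.** Linear time is necessary even to compute the optimal cost. Take $\lambda=(0,\dots,0,1)$, an inner vertex $v^*$ and large bounds $\bar p_e$. The optimal cost is then $|a_{n_L}-b_{n_R}|$, which depends on every edge length.

**Example 3.10.** Let $\lambda=(0,1,2,3,5)$, $a=(4,7)$ and $b=(0,1,3)$. Going outward from $v^*$, let the left edges have reduction bounds $1,2$ and the right edges have increase bounds $1,1$. Then $\alpha=(3,4)$ and $\beta=(0,2,5)$, and

$$D=\begin{pmatrix}\infty&\infty&1\\\infty&\infty&4\end{pmatrix},\qquad\mu=\begin{pmatrix}1&1&1\\2&1&2\end{pmatrix}.$$

The function $\Gamma$ equals 8 on $[0,1)$, 7 on $[1,4)$, and 5 from 4 on. Since $\Lambda/2=5.5$, the optimal cost is 4. Lemma 3.1 gives $s=t=2$, and so $\tilde a=(3,5)$ and $\tilde b=(0,2,5)$. The modified path has $\tilde\Lambda_L=5$ and $\tilde\Lambda_R=4$, as the criterion requires.

### 3.4. General Costs

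For the $k$-centrum, linear time on unweighted paths is possible with general costs [15, Theorem 3.12]. For arbitrary convex multipliers, the assumption of uniform costs in Theorem 3.8 cannot be dropped unless $P=NP$.

**Proposition 3.11.** *With general positive costs, the inverse convex ordered 1-median problem on unweighted paths is NP-hard.*

*Proof.* We reduce from the partition problem [9]. Given positive integers $g_1,\dots,g_m$ with even sum $2\sigma$, it asks for a set $K$ with $g(K):=\sum_{k\in K}g_k=\sigma$.

Put $M=\sigma+3$, $\Delta=2M^m$ and $n_L=n_R=m$. For $1\le k\le m$, let

$$a_k=k\Delta+M^k,\qquad b_k=k\Delta.$$

The $k$-th right edge may be lengthened by $p_k\le M^k$, at cost $g_k/M^k$ per unit. No other change is allowed. The multipliers are given by $\lambda_1=0$, $\lambda_{2k}=\lambda_{2k-1}$ and $\lambda_{2k+1}=\lambda_{2k}+g_k$. This instance has polynomial encoding length, and $\Lambda/2=\sum_k\lambda_{2k+1}-\sigma$.

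After any modification, $\tilde b_j<a_i$ for $j<i$ and $\tilde b_j>a_i$ for $j>i$. Let $K=\{k:p_1+\dots+p_k\ge M^k\}$, which is the set of indices with $a_k\le\tilde b_k$. By (1),

$$\tilde\Lambda_L=\sum_k\lambda_{2k+1}-g(K)=\Lambda/2+\sigma-g(K).$$

Suppose that $g(K_0)=\sigma$. Choose $p_k=M^k$ for $k\in K_0$ and $p_k=0$ otherwise. Then $K=K_0$, the cost is $\sigma$, and $\tilde\Lambda_L=\Lambda/2$. Lemma 2.1 gives $\tilde\Lambda_R\le\Lambda/2$, so $v^*$ is optimal.

Conversely, consider a solution of cost at most $\sigma$. Lemma 2.1 gives $g(K)\ge\sigma$. For $k\in K$,

$$p_k\ge M^k-\sum_{i<k}M^i\ge M^k\Bigl(1-\frac1{M-1}\Bigr).$$

The cost is therefore at least $g(K)(\sigma+1)/(\sigma+2)$. This exceeds $\sigma$ if $g(K)\ge\sigma+1$. Hence $g(K)=\sigma$. □

## 4. The Inverse Ordered 1-Median Problem on Unweighted Stars

Consider a star with $n$ leaves whose central vertex is $v^*$. The costs are general, and the multipliers $\lambda_0,\dots,\lambda_n\ge0$ need not be monotone. Ranks are now counted from 0. Let $\ell_{(1)}\le\dots\le\ell_{(n)}$ be the sorted edge lengths, and let $\ell_{(0)}=0$. Call an index $k$ *dominant* if $\lambda_k>\Lambda/2$. There is at most one such index.

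The following criterion is due to Nguyen [15, Proposition 4.3, Lemma 4.4 and Theorem 4.5]. We include a short proof that covers zero lengths.

**Lemma 4.1.** *(Optimality criterion) If no index $k\ge1$ is dominant, then $v^*$ is an ordered 1-median. If $k\ge1$ is dominant, then $v^*$ is an ordered 1-median if and only if $\ell_{(k-1)}=\ell_{(k)}$.*

*Proof.* Move a distance $t$ from $v^*$ along an edge $e$. One distance decreases and all the others increase. Between breakpoints, $f$ has slope $\Lambda-2\lambda_i$, where $i$ is the rank of the decreasing distance. If no index is dominant, all slopes are nonnegative.

If 0 is dominant, the slope is positive for $t<\ell_e/2$ and constant afterwards. The minimum on $e$ is thus attained at an end. The distances from the leaf are $0$, $\ell_e$ and $\ell_e+\ell_{e'}$ for $e'\ne e$, so the leaf is no better than $v^*$.

Let $k\ge1$ be dominant. If $\ell_{(k-1)}<\ell_{(k)}$, the initial slope along an edge of length $\ell_{(k)}$ is negative. If the two lengths are equal, at most $k$ vertices lie at distance less than $\ell_{(k)}+t$ from the new point. The distance of rank $k$ thus grows by at least $t$, while every other sorted distance falls by at most $t$. So $f$ does not decrease. □

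It remains to treat a dominant index $k\ge1$ with $z_1:=\ell_{(k-1)}<z_2:=\ell_{(k)}$. If $k=1$, one edge must be shortened to length zero, and the cheapest choice is found in linear time.

Let $k\ge2$. Let $E_1$ consist of the $k-1$ shortest edges, and let $E_2$ consist of the others. Nguyen [15] examines all pairs in $E_1\times E_2$. We instead fix the common final length $z\in[z_1,z_2]$, which makes the two choices independent. With $\min\emptyset=+\infty$, put

$$\varphi(z)=\min\{c_e^+(z-\ell_e):e\in E_1,\ z\le\ell_e+\bar p_e\},$$

$$\psi(z)=\min\{c_e^-(\ell_e-z):e\in E_2,\ z\ge\ell_e-\bar q_e\}.$$

Let $Y$ consist of $z_1$, $z_2$, and those numbers $\ell_e+\bar p_e$ $(e\in E_1)$ and $\ell_e-\bar q_e$ $(e\in E_2)$ that lie in $[z_1,z_2]$.

**Lemma 4.2.** *The optimal cost is the minimum of $\varphi+\psi$ on $[z_1,z_2]$, where $+\infty$ means infeasibility. This minimum is attained on $Y$.*

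*Proof.* Bringing one edge of $E_1$ and one edge of $E_2$ to a common length in $[z_1,z_2]$ satisfies Lemma 4.1. So every finite value of $\varphi+\psi$ is the cost of a solution.

Conversely, take any solution and let $z=\tilde\ell_{(k-1)}=\tilde\ell_{(k)}$. At most $k-2$ edges end up shorter than $z$, so some edge of $E_1$ has new length at least $z$. At least $k$ edges have new length at most $z$, and one of them belongs to $E_2$. If $z\in[z_1,z_2]$, the cost is thus at least $\varphi(z)+\psi(z)$. If $z>z_2$, it is at least $\varphi(z_2)$, and $\psi(z_2)=0$. The case $z<z_1$ is symmetric.

For two fixed edges, the admissible values of $z$ form an interval with endpoints in $Y$, unless there are none. The cost is affine on this interval, which proves the last claim. □

**Theorem 4.3.** *For the central vertex of an unweighted star with $n$ leaves, general positive costs and arbitrary nonnegative multipliers, the inverse ordered 1-median problem can be solved in $O(n\log n)$ time. Every algebraic computation tree for its optimal cost has depth $\Omega(n\log n)$. In the convex case, $O(n)$ time suffices.*

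*Proof.* Sort $Y$ and the thresholds $\ell_e+\bar p_e$, and scan $Y$ in decreasing order. As soon as $z\le\ell_e+\bar p_e$ for an edge $e\in E_1$, insert the line $z\mapsto c_e^+(z-\ell_e)$ into a lower envelope. By point-line duality, the on-line convex hull structure of Preparata [21] supports each insertion and evaluation in $O(\log n)$ time. This gives $\varphi$ on $Y$. An increasing scan gives $\psi$, and Lemma 4.2 yields an optimal solution in $O(n\log n)$ time.

In the convex case only the index $n$ can be dominant. Then $|E_2|=1$, and each of the $n-1$ pairs of edges is handled in constant time.

For the lower bound, let $g_1,\dots,g_m,h_1,\dots,h_m\in(0,\tfrac12)$. The inputs with $g_i\ne h_j$ for all $i,j$ form a set with at least $(m!)^2$ connected components. By the theorem of Ben-Or [2], deciding whether some $g_i$ equals some $h_j$ requires depth $\Omega(m\log m)$.

Construct a star with $2m$ edges as follows.

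- For each $i$, an edge has length 1, $\bar p=g_i$, $\bar q=0$ and $c^+=1+g_i(1-g_i)$.
- For each $j$, an edge has length 2, $\bar q=1-h_j$, $\bar p=0$ and $c^-=1-h_j^2$.
- The remaining cost coefficients are 1. We set $\lambda_{m+1}=1$, and all other multipliers are 0.

Write $z=1+\xi$. By Lemma 4.2, the optimal cost is the minimum of

$$\bigl(1+g_i(1-g_i)\bigr)\xi+(1-h_j^2)(1-\xi)$$

over all $i,j$ and all $\xi$ with $h_j\le\xi\le g_i$. The functions $x(1-x)$ and $x^2$ are strictly increasing on $(0,\frac12)$. The expression is therefore at least

$$\bigl(1+\xi(1-\xi)\bigr)\xi+(1-\xi^2)(1-\xi)=1,$$

with equality exactly when $g_i=\xi=h_j$. Thus the optimal cost equals 1 if and only if some $g_i$ equals some $h_j$. The construction takes $O(m)$ operations, which proves the lower bound. □

## 5. Conclusions and Outlook

The uniform-cost inverse convex ordered 1-median problem on unweighted paths has complexity $\Theta(n)$, and it becomes *NP*-hard with general costs. For the central vertex of an unweighted star with general costs and arbitrary nonnegative multipliers, the complexity is $\Theta(n\log n)$ in the algebraic model.

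The proofs suggest the following questions.

- Lemma 3.1 uses the fact that lengthening and shortening have the same price. Is near-linear time possible on paths when these two prices differ but do not depend on the edge?
- Theorem 3.6 uses interlacing through Lemma 3.3. Does it hold for all matrices with sorted rows and columns and with column weights? Searching implicit sets of distances is a standard tool in location theory [14], so such an extension could have further applications.
- Which classes of caterpillars, a direction proposed in [15], admit an analogue of Lemma 3.1?
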